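# Ceilings for Linear–Energy Relaxations of the First Autocorrelation Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Pilanci used a pair of LLM agents to discover a semidefinite program certifying $C_{6.2}\ge1.2937$, where $C_{6.2}$ is the sharp constant in the first autocorrelation inequality. We study how far this bound can be improved by refining the program or adding constraints. As the numbers of cells and Fourier modes grow, the value of the program converges to a limit between $1.307$ and $1.31$, which no instance exceeds. This limit is strictly below $C_{6.2}$, because one further valid linear constraint lifts it above $1.31$. However, no family of valid convex constraints that do not involve the objective variable can lift it to $1.329$, whatever auxiliary variables are used. The same ceiling holds for every convex relaxation that bounds $\|f*f\|_\infty$ only through averages of $f*f$ and the energy $\|f*f\|_2^2$. All certificates are explicit and small enough to check by hand.

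## 1. Introduction

Sharp constants in autocorrelation inequalities have become a standard test for AI-assisted mathematics [4]. Much of this work searches for functions, which give upper bounds. Kim and Pilanci [6] had their agents search for convex relaxations, which give lower bounds. For the constant $C_{6.2}$, which governs the size of generalized Sidon sets, they raised the lower bound from $1.28$ [1] to $1.2937$. The best constructions give about $1.503$.

A relaxation can be improved by solving it at a higher resolution or by adding valid constraints. Both are open-ended searches, so it is useful to know in advance what they can achieve. The closest earlier analysis is by Matolcsi and Vinuesa [8], who estimated numerically that their own argument, with its arcsine kernel, stops near $1.276$. They did not prove this estimate, and it does not apply to the program of [6].

We prove ceilings for both searches. Higher resolution takes the program of [6] above $1.307$, but never to $1.31$. Added constraints take it above $1.31$, so the original program does not converge to $C_{6.2}$. If the added constraints are convex and do not involve the objective variable, they never take it to $1.329$. They therefore close less than a fifth of the gap between $1.2937$ and $1.503$. This last ceiling comes from a single step function with 32 steps, and it also applies to the kernel method of Martin and O'Bryant [7], for every even kernel.

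## 2. Preliminaries

### 2.1 The First Autocorrelation Inequality

Let $I=[-\frac14,\frac14]$. Call $f$ *admissible* if it is a probability density on $I$ and $f*f$ is bounded. By the support reduction in [6, Appendix B],
$$C_{6.2}=\inf_{f\text{ admissible}}\|f*f\|_\infty .$$
For a density or probability measure $\mu$ on $I$, write
$$a_k(\mu)=\int\cos(2\pi kx)\,d\mu,\qquad b_k(\mu)=\int\sin(2\pi kx)\,d\mu .$$
The Fourier coefficients of $f*f$ on $[-\frac12,\frac12]$ are $(a_k-ib_k)^2$. Since $f*f$ is a probability density,
$$\|f*f\|_\infty\ \ge\ \|f*f\|_2^2=1+2\sum_{k\ge1}(a_k^2+b_k^2)^2. \tag{1}$$
We call $\|f*f\|_2^2$ the *energy*. By itself, (1) gives a lower bound of about $1.149$ [9]. Crmarić, Kovač and Rupčić [2] showed that the underlying Hölder inequality cannot be improved by a constant factor for nonnegative autoconvolutions.

### 2.2 The Kim–Pilanci Relaxation

Algorithm 2 of [6] divides $I$ into $2N$ equal cells and uses $K$ modes, with Fejér weights $w_k=1-\frac{k}{K+1}$. It minimizes $\Omega$ subject to four groups of constraints.

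**(i)** The cell masses $p_j$ form a probability vector. Each moment $a_k,b_k$ lies between the $p$-averages of the cellwise minima and maxima of the corresponding cosine or sine. Two Toeplitz matrices are positive semidefinite, expressing $\mu\ge0$ and $\cos(2\pi x)\mu\ge0$.

**(ii)** A matrix $M\succeq0$ has first row $y=(1,a_1,\dots,a_K,b_1,\dots,b_K)$. We abbreviate $A_k=M_{kk}$ and $B_k=M_{K+k,K+k}$.

**(iii)** $v_k\ge(A_k+B_k)^2$ and $1+2\sum_{k\le K}w_kv_k\le\Omega$.

**(iv)** For every $t$,
$$1+2\sum_{k\le K}w_k\big[(A_k-B_k)\cos2\pi kt+2M_{k,K+k}\sin2\pi kt\big]\le\Omega .$$

In [6], (iv) is written with a Gram matrix $Q$, which is equivalent by the Fejér–Riesz theorem. Denote the optimum by $\Omega^*(N,K)$.

Every probability measure on $I$ satisfies (i). An admissible $f$ is encoded by $M=yy^\top$ and $v_k=(a_k^2+b_k^2)^2$. The left side of (iv) is then a Fejér mean of $f*f$, so $\Omega^*(N,K)\le C_{6.2}$.

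## 3. Method

### 3.1 Problem Formulation

To treat all resolutions at once, we pass to a limit problem. Let $\Omega_\infty$ be the infimum of $\Omega$ over probability measures $\mu$ on $I$ and real sequences $(A_k),(B_k)$ such that
$$A_k\ge a_k(\mu)^2,\qquad B_k\ge0, \tag{2}$$
$$1+2\sum_{k\ge1}(A_k+B_k)^2\le\Omega, \tag{3}$$
$$1+2\sum_{k\ge1}(A_k-B_k)\cos2\pi kt\le\Omega\quad\text{for a.e. }t. \tag{4}$$
The series in (4) converges in $L^2$ by (2) and (3). Appendix A shows that $\Omega_\infty$ is both the supremum and the limit of $\Omega^*(N,K)$. One feasible point of (2)–(4) therefore bounds every instance of the program.

### 3.2 A Missing Constraint

The program imposes the support of $f$ on the first row of $M$ only. The support also restricts the second moments, and Appendix B shows that every admissible $f$ satisfies
$$\sum_{k=1}^K\frac{(-1)^k}{k^2+9}\,B_k\le\frac1K . \tag{5}$$
Let $\Omega^+(N,K)$ be the optimum after (5) is added. Then $\Omega^+(N,K)\le C_{6.2}$.

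### 3.3 Linear–Energy Relaxations

The following class allows any number of additions like (5).

**Definition 3.1.** A *linear–energy relaxation* consists of a convex set $\mathcal K$ in a real vector space, a map $\Phi$ from admissible functions into $\mathcal K$, and a program
$$\inf\{\Omega:\ z\in\mathcal K,\ \ c_\alpha(z)\le\Omega\text{ for all }\alpha\},$$
where each $c_\alpha:\mathcal K\to\mathbb R$ is of one of two types.

- *Linear test:* $c_\alpha$ is affine, and there is a probability measure $\rho_\alpha$ with $c_\alpha(\Phi(f))\le\int f*f\,d\rho_\alpha$ for all admissible $f$.
- *Energy test:* $c_\alpha$ is convex, and $c_\alpha(\Phi(f))\le\|f*f\|_2^2$ for all admissible $f$.

The space may be infinite-dimensional, and $\Phi$ may record moments of any degree or any other data about $f$. The set $\mathcal K$ need not be tractable. It may be the exact convex hull of all encodings.

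The program of Section 2.2 belongs to this class. Its constraints without $\Omega$ define $\mathcal K$, the second inequality in (iii) is an energy test, and (iv) is a family of linear tests. It stays in the class when we add variables and valid convex constraints that do not involve $\Omega$.

## 4. Results

### 4.1 The limit of the program

**Theorem 4.1.** *For all $N,K$ we have $\Omega^*(N,K)\le\Omega_\infty$, and $\Omega^*(N,K)\to\Omega_\infty$ as $N,K\to\infty$. Moreover,*
$$1.307<\Omega_\infty<1.31 .$$

**Theorem 4.2.** *With constraint (5) added, $\liminf_{N,K\to\infty}\Omega^+(N,K)>1.31$. Consequently*
$$\Omega_\infty<1.31<C_{6.2}.$$

Thus the original program has a gap that no resolution removes. As a by-product, Theorem 4.2 improves the bound $1.2937$ of [6]. Both theorems are proved in Appendices A–C.

### 4.2 A ceiling for added constraints

For admissible $f$, put
$$D(f)=\max\Big\{\sup_t\frac{(f*f)(t)+(f*f)(-t)}2,\ \ \|f*f\|_2^2\Big\},\qquad D=\inf_fD(f).$$

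**Theorem 4.3.** *Every linear–energy relaxation has value at most $D$, and*
$$1.31<D<1.329 .$$

The proof is in Appendix D. Together with Theorem 4.2, it determines the best bound available from the whole class to within $0.02$.

The inequality $D<1.329$ also limits arguments that are not convex programs. Suppose a proof uses the hypothesis $\|f*f\|_\infty\le\Omega$ only to bound the energy and the averages of $f*f$ against even probability measures. Then it is really a lower bound on $D$. This describes the kernel method of [7], as set out in [8, Lemma 3.1].

**Table 1.** Lower bounds on $C_{6.2}$ and the ceilings proved here.

| Method | Bound attained | Ceiling |
|---|---|---|
| Kernel method, any even kernel | $1.262$ [7]; $1.2743$ [8] | **1.329** |
| Program of [6], any $N,K$ | $1.2937$ [6]; **1.307** | **1.31** |
| All linear–energy relaxations | **1.31** | **1.329** |

Matolcsi and Vinuesa pass from $1.2743$ to $1.2748$ with the inequality $a_1^2+b_1^2\le\frac\Omega\pi\sin\frac\pi\Omega$, which lies outside Definition 3.1. If it is also allowed, our example still gives a ceiling of $1.345$ (Remark D.2).

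## 5. Conclusion

The program of [6] can certify more than was reported, but refinement alone stops below $1.31$. Any convex strengthening of its description of the admissible set stops below $1.329$. To go further, a convex relaxation must connect $\Omega$ to $f$ in a new way. For example, the pointwise inequality $(f*f)^2\le\Omega\,(f*f)$ is not covered by our ceiling.

Our results have two other limitations. They do not cover general case splitting, such as branch and bound or the enumeration in [1]. They also do not address the second program in [6], for the Erdős minimum overlap constant.

## Appendix A. Passage to the limit problem

The limiting form of (5) is
$$\sum_{k\ge1}\frac{(-1)^k}{k^2+9}B_k\le0. \tag{6}$$
Let $\Omega_\infty^+$ be the infimum of $\Omega$ under (2)–(4) and (6).

**Proposition A.1.** *We have $\Omega^*(N,K)\le\Omega_\infty$ for all $N,K$. As $N,K\to\infty$,*
$$\liminf\Omega^*(N,K)\ge\Omega_\infty,\qquad\liminf\Omega^+(N,K)\ge\Omega^+_\infty .$$

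*Proof.* Let $(\mu,A,B,\Omega)$ satisfy (2)–(4). Replace $\mu$ by its even part, which does not change $a_k(\mu)$. Take $p,a,b$ from $\mu$, so that (i) holds and $b=0$. Set
$$M=yy^\top+\operatorname{diag}(0,\ A_1-a_1^2,\dots,A_K-a_K^2,\ B_1,\dots,B_K),\qquad v_k=(A_k+B_k)^2 .$$
Then (2) gives (ii), and (3) gives (iii). Since $M_{k,K+k}=0$, convolving (4) with the Fejér kernel gives (iv). This proves the first claim.

Conversely, take feasible points with $N,K\to\infty$ whose objective values tend to the limit inferior $\Omega$. Since $\Omega\le C_{6.2}<2$, we may assume these values are at most $3$. For $k\le K$ we have $1/w_k\le k+1$, so (iii) gives
$$0\le A_k,B_k\le\sqrt{k+1}. \tag{7}$$
Place mass $p_j$ at the midpoint of cell $j$. Along a subsequence, these measures converge weakly to a probability measure $\mu$ on $I$, and each $A_k$ and $B_k$ converges.

By (i), $a_k$ differs from the cosine moment of the discrete measure by at most $2\pi k/(4N)$. Hence $a_k\to a_k(\mu)$. Since $M\succeq0$ implies $A_k\ge a_k^2$, the limit satisfies (2). Fatou's lemma gives (3).

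For (4), take the even part of (iv), convolve it with a Fejér kernel of fixed order, and pass to the limit. Every Fejér mean of the $L^2$ function in (4) is then at most $\Omega$, which proves (4). Finally, if (5) was imposed, then (6) follows from (7) by dominated convergence. ∎

## Appendix B. The added constraint and weak duality

**Lemma B.1.** *For every admissible $f$, the numbers $B_k=b_k(f)^2$ satisfy (5) and (6).*

*Proof.* For $|t|\le\frac12$ we have the uniformly convergent expansion
$$\cosh(6\pi t)=c\sum_{k\in\mathbb Z}\frac{(-1)^k}{k^2+9}e^{2\pi ikt},\qquad c=\frac{3\sinh3\pi}{\pi}>0 .$$
Let $f_o$ be the odd part of $f$. Its Fourier coefficients are $-ib_k$. Since $|x-x'|\le\frac12$ on $I\times I$,
$$2c\sum_{k\ge1}\frac{(-1)^kb_k^2}{k^2+9}=\iint\cosh\big(6\pi(x-x')\big)f_o(x)f_o(x')\,dx\,dx'=-\Big(\int f_o(x)\sinh6\pi x\,dx\Big)^2 .$$
This proves (6). The terms with $k>K$ have total absolute value at most $\sum_{k>K}k^{-2}\le1/K$, which gives (5). ∎

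The next bound follows Yu [10] and Martin–O'Bryant [7] in adding a test on the autoconvolution to a test on the autocorrelation. As in Green [5] and White [9], the support enters through a function that is constant on $I$. We use a logarithmic kernel and a semicircle, and include a multiplier for (6).

Let $J_n$ denote the Bessel functions and $\operatorname{Si}$ the sine integral. Put
$$x_k=\frac{\pi k}2,\qquad\sigma_k=\frac{\operatorname{Si}(x_k)}{x_k},\qquad\lambda_k=\frac{2J_1(x_k)}{x_k}.$$
The probability density $\rho(t)=2\log\frac1{4|t|}$ on $I$ has cosine moments $\sigma_k$. Also $\int\rho^2=4$, so Parseval's identity gives
$$\sum_{k\ge1}\sigma_k^2=\tfrac32 . \tag{8}$$
By Poisson's integral [3, §10.9], the probability density on $I$ proportional to $(1-16x^2)^{n-1/2}$ has cosine moments
$$n!\,(2/x_k)^nJ_n(x_k). \tag{9}$$

**Lemma B.2.** *Let $\beta>0$ and $\tau\ge0$. Put*
$$\kappa_k=\beta\sigma_k-\tau\frac{(-1)^k}{k^2+9},\qquad m_k=\kappa_k+\beta\sigma_k,$$
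*and assume that all $m_k$ are positive. Let $(\mu,A,B,\Omega)$ satisfy (2)–(4), and also (6) if $\tau>0$. Then*
$$(1+2\beta)(\Omega-1)\ \ge\ \Big(\sum_{k\ge1}\frac{\lambda_k^2}{m_k}\Big)^{-1}-2\sum_{k\ge1}\kappa_k^2 .$$

*Proof.* Integrating (4) against $2\beta\rho$ gives
$$2\beta(\Omega-1)\ge4\sum\beta\sigma_k(A_k-B_k).$$
From (3) and $r^2\ge2\kappa r-\kappa^2$,
$$\Omega-1\ge4\sum\kappa_k(A_k+B_k)-2\sum\kappa_k^2 .$$
Add these inequalities. The terms containing $B_k$ sum to $-4\tau\sum(-1)^kB_k/(k^2+9)\ge0$. By (2),
$$(1+2\beta)(\Omega-1)\ge4\sum m_k\,a_k(\mu)^2-2\sum\kappa_k^2 .$$
The semicircle density on $[\frac14,\frac34]$, extended with period one, is continuous and vanishes on $I$. By (9) with $n=1$, its Fourier series is $1+2\sum(-1)^k\lambda_k\cos2\pi kx$. This converges absolutely, since $\lambda_k=O(k^{-3/2})$. Integrating against $\mu$ gives $\sum(-1)^k\lambda_ka_k(\mu)=-\frac12$. By Cauchy–Schwarz, $4\sum m_ka_k(\mu)^2\ge(\sum\lambda_k^2/m_k)^{-1}$. ∎

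## Appendix C. Certificates for the limit problem

### C.1 Numerical data and tail estimates

We evaluate twelve terms of each series and bound the rest analytically. Table 2 has errors below $10^{-5}$, and the finite sums quoted below allow for them. The quantities $z_k,h_k,r_k$ are defined in C.2.

**Table 2.** The first twelve modes.

| $k$ | $J_0(x_k)$ | $J_1(x_k)$ | $\sigma_k$ | $\lambda_k$ | $z_k$ | $h_k$ | $r_k$ |
|--:|--:|--:|--:|--:|--:|--:|--:|
| 1 | .47200 | .56682 | .87265 | .72170 | .51420 | .23929 | .28952 |
| 2 | −.30424 | .28462 | .58949 | .18119 | −.21703 | −.09631 | .19051 |
| 3 | −.26586 | −.28166 | .34131 | −.11954 | −.22604 | .00023 | .10196 |
| 4 | .22028 | −.21238 | .22571 | −.06760 | .18545 | .01275 | .05604 |
| 5 | .20427 | .21126 | .19809 | .05380 | .17630 | .00436 | .05780 |
| 6 | −.18121 | .17673 | .17770 | .03750 | −.15610 | −.00573 | .05446 |
| 7 | −.17197 | −.17610 | .14358 | −.03203 | −.14932 | −.00171 | .04630 |
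| 8 | .15751 | −.15453 | .11874 | −.02459 | .13667 | .00011 | .03725 |
| 9 | .15132 | .15412 | .11077 | .02180 | .13176 | .00503 | .02970 |
| 10 | −.14118 | .13903 | .10402 | .01770 | −.12289 | −.00357 | .03378 |
| 11 | −.13668 | −.13872 | .09110 | −.01606 | −.11919 | −.00003 | .02844 |
| 12 | .12906 | −.12741 | .08053 | −.01352 | .11253 | −.00055 | .02587 |

**Lemma C.1.** *Let $k\ge13$ and $c_k=\sqrt2/(\pi\sqrt k)$. Then $0.99\,c_k\le|J_0(x_k)|\le c_k(1+0.08/k)$. Moreover,*
$$\begin{aligned}
k\text{ odd:}\quad&|J_1(x_k)|\le c_k(1+0.243/k),&&|k\sigma_k-1|\le0.02/k;\\
k\text{ even:}\quad&|J_1(x_k)|\le c_k(1-0.234/k),&&|k\sigma_k-1|\le0.406/k.
\end{aligned}$$

*Proof.* Hankel's expansion with remainder [3, §10.17(i), (iii)] states that, for $x>0$,
$$J_n(x)=\sqrt{\tfrac2{\pi x}}\,(P_n\cos\chi-Q_n\sin\chi),\qquad\chi=x-\tfrac{n\pi}2-\tfrac\pi4,$$
where
$$0\le1-P_0\le\tfrac9{128x^2},\quad0\le Q_0+\tfrac1{8x}\le\tfrac{75}{1024x^3},\quad0\le P_1-1\le\tfrac{15}{128x^2},\quad0\le\tfrac3{8x}-Q_1\le\tfrac{105}{1024x^3}.$$
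At $x=x_k$ this gives $|J_0|=c_k(P_0+(-1)^kQ_0)$ and $|J_1|=c_k(P_1-(-1)^kQ_1)$. The Bessel bounds follow.

By [3, §§6.2, 6.7], $\operatorname{Si}(x)=\frac\pi2-U(x)\cos x-V(x)\sin x$ with $0<U<1/x$ and $0<V<1/x^2$. Since $k\sigma_k=\frac2\pi\operatorname{Si}(x_k)$, the remaining bounds follow. ∎

Comparison with $\int_{12.5}^\infty$ also gives
$$\sum_{k\ge13}k^{-2}<0.08,\qquad\sum_{k\ge13}k^{-3}<0.0032,\qquad\sum_{k\ge13}k^{-4}<0.000171. \tag{10}$$

### C.2 A feasible point

**Proposition C.2.** $\Omega_\infty\le1.3099$.

*Proof.* Let $\mu$ be the mixture, with weights $\frac78$ and $\frac18$, of the densities in (9) with $n=0$ and $n=2$. Its cosine moments are
$$z_k=\tfrac78J_0(x_k)+\frac{J_2(x_k)}{x_k^2}=\Big(\frac78-\frac1{x_k^2}\Big)J_0(x_k)+\frac{2J_1(x_k)}{x_k^3}.$$
Define a nonnegative function of period one by
$$\nu(\tfrac12+u)=4.7\,(\tfrac4{15}-|u|)_+-2.45\,(\tfrac1{10}-|u|)_+,\qquad|u|\le\tfrac12 .$$
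Its mean is $\bar\nu=4.7\cdot\frac{16}{225}-0.0245<0.3098$. Hence $h=1+\bar\nu-\nu$ is even, has mean one, and satisfies $h<1.3098$. Its cosine coefficients are
$$h_k=-\frac{d_k}{\pi^2k^2},\qquad d_k=(-1)^k\Big(4.7\sin^2\frac{4\pi k}{15}-2.45\sin^2\frac{\pi k}{10}\Big).$$
Set $A_k=z_k^2$ and $B_k=z_k^2-h_k$, and write $r_k=A_k+B_k$. Then the left side of (4) is $h$, so (4) holds.

*Condition (2).* For $k\le12$, Table 2 shows that $B_k>0$. For $k\ge13$, Lemma C.1 gives $0.87|J_0(x_k)|\le|z_k|\le\frac78|J_0(x_k)|$. Therefore $z_k^2\ge0.15/k$, while $|h_k|\le0.477/k^2$, so again $B_k>0$.

*Condition (3).* Table 2 gives $\sum_{k\le12}r_k^2<0.14702$. For $k\ge13$,
$$0\le r_k\le\frac{0.3103}k+e_k,\qquad e_k=\frac{0.05+d_k/\pi^2}{k^2},\qquad|e_k|\le\frac{0.527}{k^2}.$$
We need the cancellation in $d_k$. Write
$$d_k=(-1)^k\big(1.125-2.35\cos\tfrac{8\pi k}{15}+1.225\cos\tfrac{\pi k}5\big),$$
and use the identity
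$$\sum_{k=13}^n(-1)^k\cos k\theta=\frac{(-1)^n\cos((n+\frac12)\theta)-\cos(12.5\,\theta)}{2\cos(\theta/2)} .$$
For $\theta=0,\frac{8\pi}{15},\frac\pi5$ we have $\cos(12.5\,\theta)=1,-\frac12,0$. Thus, for every $n\ge13$,
$$\sum_{k=13}^nd_k\le\frac{2.35}{4\cos(4\pi/15)}+\frac{1.225}{2\cos(\pi/10)}<1.53 .$$
Summation by parts gives $\sum_{k\ge13}d_k/k^3\le1.53/13^3$. With (10),
$$\sum_{k\ge13}r_k^2\le0.3103^2(0.08)+0.6206\Big(0.05(0.0032)+\frac{1.53}{13^3\pi^2}\Big)+0.527^2(0.000171)<0.0079 .$$
Hence $1+2\sum r_k^2<1+2(0.14702+0.0079)<1.3099$. ∎

### C.3 Two dual points

**Proposition C.3.** $\Omega_\infty>1.3073$ *and* $\Omega_\infty^+>1.3102$.

*Proof.* We apply Lemma B.2 with $(\beta,\tau)=(0.32,0)$ and with $(\beta,\tau)=(0.31,\frac14)$. In both cases Table 2 shows that $m_k>0$ for $k\le12$. For $k\ge13$, Lemma C.1 gives in both cases
$$\begin{aligned}
k\text{ odd:}\quad&\lambda_k^2\le\frac{32}{\pi^4k^3}\Big(1+\frac{0.491}k\Big),&&m_k\ge\frac{2\beta}k\Big(1-\frac{0.02}k\Big);\\
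k\text{ even:}\quad&\lambda_k^2\le\frac{32}{\pi^4k^3}\Big(1-\frac{0.464}k\Big),&&m_k\ge\frac{2\beta}k\Big(1-\frac{0.81}k\Big).
\end{aligned}$$
So all $m_k$ are positive, and by (10),
$$\sum_{k\ge13}\frac{\lambda_k^2}{m_k}\le\frac1{2\beta}\cdot\frac{32}{\pi^4}\sum_{k\ge13}\frac{1+0.52/k}{k^2}<\frac{0.02683}{2\beta}. \tag{11}$$

*The case $(\beta,\tau)=(0.32,0)$.* Table 2 gives $\sum_{k\le12}\lambda_k^2/\sigma_k<0.762$. By (8) and (11),
$$1.64\,(\Omega_\infty-1)\ge\frac{0.64}{0.7889}-3(0.32)^2>0.504 .$$
Hence $\Omega_\infty>1.3073$.

*The case $(\beta,\tau)=(0.31,\frac14)$.* Table 2 gives $\sum_{k\le12}\lambda_k^2/m_k<1.1889$, so the full sum is below $1.2322$ by (11). It also gives
$$\sum_{k\le12}\frac{(-1)^{k+1}\sigma_k}{k^2+9}<0.0551 .$$
The positive terms of this series with $k\ge13$ total at most $1.01\sum_{k\ge13,\ k\text{ odd}}k^{-3}\le1.01/576<0.0018$. Also $\sum_{k\ge1}(k^2+9)^{-2}<0.023$. Expanding the square and using (8),
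$$\sum\kappa_k^2<\tfrac32(0.31)^2+0.155(0.0569)+\tfrac1{16}(0.023)<0.15445 .$$
Therefore
$$1.62\,(\Omega^+_\infty-1)\ge\frac1{1.2322}-0.3089>0.5026,$$
and $\Omega^+_\infty>1.3102$. ∎

Propositions A.1, C.2 and C.3 prove Theorem 4.1. Together with Lemma B.1, they prove Theorem 4.2.

## Appendix D. A step function that bounds every linear–energy relaxation

**Proposition D.1.** *There is an admissible step function $f_0$ with $D(f_0)<1.329$.*

*Proof.* Divide $I$ into 32 cells of width $\frac1{64}$. Let $f_0$ equal $F_i/25$ on cell $i$, where
$$\begin{aligned}(F_0,\dots,F_{31})=(&285,52,20,5,1,1,4,8,11,14,17,20,23,24,27,34,\\&44,51,54,57,60,63,66,69,72,76,79,83,85,84,76,35).\end{aligned}$$
Like the examples in [8], this function has a spike at one end and most of its mass in the opposite half. Since $\sum F_i=1600$, it is admissible.

Set $F_i=0$ for all other $i$, and put
$$G_j=\frac12\sum_iF_i\,(F_{31+j-i}+F_{31-j-i}),\qquad R_j=\sum_iF_iF_{i+j}.$$
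Both sequences are even in $j$ and vanish for $|j|\ge32$. Table 3 lists their exact values. As a check, each sums over $j\in\mathbb Z$ to $1600^2$.

**Table 3.** Symmetrized autoconvolution and autocorrelation of $F$.

| $j$ | $G_j$ | $R_j$ | $j$ | $G_j$ | $R_j$ |
|--:|--:|--:|--:|--:|--:|
| 0 | 53016 | 161192 | 16 | 46608 | 29568 |
| 1 | 53038 | 91124 | 17 | 43666 | 29518 |
| 2 | 53154 | 77350 | 18 | 41596 | 28644 |
| 3 | 53139 | 68499 | 19 | 39792 | 27888 |
| 4 | 53122 | 62882 | 20 | 37208 | 27272 |
| 5 | 52934 | 58588 | 21 | 34403 | 26877 |
| 6 | 53090 | 55230 | 22 | 31362 | 26718 |
| 7 | 52957 | 52163 | 23 | 28067 | 26821 |
| 8 | 53050 | 48870 | 24 | 24500 | 27220 |
| 9 | 53116 | 45596 | 25 | 20473 | 28153 |
| 10 | 53156 | 42336 | 26 | 16650 | 29062 |
| 11 | 53153 | 39091 | 27 | 13638 | 30170 |
| 12 | 53066 | 35882 | 28 | 11824 | 30288 |
| 13 | 52844 | 32424 | 29 | 12880 | 28592 |
| 14 | 52250 | 29978 | 30 | 17480 | 23480 |
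| 15 | 50051 | 29145 | 31 | 41225 | 9975 |

The even part of $f_0*f_0$ is linear between the points $j/64$, where it equals $G_j/40000$. Its supremum is therefore $53156/40000=1.3289$.

Likewise, the autocorrelation $\int f_0(x)f_0(x+t)\,dx$ is piecewise linear with values $R_j/40000$. By Plancherel's theorem, it has the same $L^2$ norm as $f_0*f_0$. Integrating its square piece by piece gives
$$\|f_0*f_0\|_2^2=\frac1{64\cdot40000^2}\Big(\sum_{j\in\mathbb Z}R_j^2-\frac13\sum_{j\ge0}(R_{j+1}-R_j)^2\Big).$$
The first sum is less than $1.3785\cdot10^{11}$. The terms $j=0,1,2,30,31$ of the second sum already exceed $5.45\cdot10^9$ in total. Hence $\|f_0*f_0\|_2^2<1.3285$. ∎

*Proof of Theorem 4.3.* Fix a linear–energy relaxation and an admissible $f$, and let $\check f(x)=f(-x)$. We use the standard device of averaging over a symmetry. By convexity,
$$z=\tfrac12\big(\Phi(f)+\Phi(\check f)\big)\in\mathcal K .$$
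For a linear test,
$$c_\alpha(z)\le\int\frac{(f*f)(t)+(f*f)(-t)}2\,d\rho_\alpha(t)\le D(f).$$
For an energy test, $f$ and $\check f$ have the same energy, so convexity gives $c_\alpha(z)\le\|f*f\|_2^2\le D(f)$. Thus $z$ is feasible with $\Omega=D(f)$, and the value of the relaxation is at most $D$. Proposition D.1 gives $D<1.329$.

For the lower bound, take any admissible $f$ and set $d\mu=f\,dx$, $A_k=a_k^2$, $B_k=b_k^2$ and $\Omega=D(f)$. Then (2) holds. The left side of (3) is the energy, and the left side of (4) is the even part of $f*f$, so both inequalities hold. Lemma B.1 gives (6). Hence $D\ge\Omega_\infty^+>1.31$. ∎

**Remark D.2.** Table 3 gives
$$a_1(f_0)^2+b_1(f_0)^2=\Big(\frac{\sin(\pi/64)}{\pi/64}\Big)^2\frac1{1600^2}\sum_{j\in\mathbb Z}R_j\cos\frac{\pi j}{32}<0.308 .$$
This quantity is unchanged by reflection, and $\frac\Omega\pi\sin\frac\pi\Omega>0.3088$ at $\Omega=1.345$. The averaged point built from $f_0$ therefore remains feasible at $\Omega=1.345$ when the constraint $A_1+B_1\le\frac\Omega\pi\sin\frac\pi\Omega$ from [8, Lemma 3.4] is added.
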